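\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{ques}{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Def}{def}
\DeclareMathOperator{\Rem}{rem}
\newcommand{\GF}{\textsf{GF}}
\newcommand{\LGF}{\textsf{LGF}}
\newcommand{\CGF}{\textsf{CGF}}
\newcommand{\BCQ}{\textsf{BCQ}}
\newcommand{\ov}{\overline}

\title{Answering and rewriting Boolean conjunctive queries for the
equality-free guarded quantification fragments\\ by ordinary resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
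Querying data in the presence of a logical theory is a basic task in databases
and knowledge representation. Zheng and Schmidt presented saturation-based
procedures for answering and rewriting unions of Boolean conjunctive queries
over the guarded, loosely guarded and clique-guarded fragments, with constants
and without equality. We give a short proof that such procedures exist, in the
same generality, using a simpler procedure than theirs. One variable elimination
step, performed before saturation, deals with queries, loose guards and
clique-guards alike. After it, ordinary ordered resolution with selection
terminates, and it introduces no symbols. The saturation does not depend on the
data. Its function-free clauses give a first-order sentence, with auxiliary
predicates, that a dataset entails exactly when the dataset and the theory entail
the query. The proof relies only on Herbrand's theorem and the completeness of
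ordered resolution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{Boolean conjunctive query} (\BCQ) asks whether a finite pattern of atoms
has a match. When a dataset $D$ is accompanied by a theory $\Sigma$, the query
$q$ must hold in all their models, so answering it means deciding
$\Sigma\cup D\models q$. This paper is about two tasks:
\begin{itemize}[noitemsep]
\item deciding this entailment by saturation, and
\item turning a saturation computed without $D$ into a sentence $\Sigma_q$, free
of Skolem symbols, such that $\Sigma\cup D\models q$ if and only if
$D\models\Sigma_q$.
\end{itemize}

We take $\Sigma$ from the \emph{guarded fragment} (\GF) \cite{ANvB98}, the
\emph{loosely guarded fragment} (\LGF) \cite{vB97} and the \emph{clique-guarded
fragment} (\CGF) \cite{G99b}, with constants and without equality. Following
\cite{ZS22}, we call them the \emph{guarded quantification fragments}. Their
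\BCQ{} answering problems are \textsc{2ExpTime}-complete \cite{BGO14,BtCS15}.

Resolution decides satisfiability in \GF{} and \LGF{} \cite{GdN99,dNdR03}, but a
negated query need not have a guard of any kind. Zheng and Schmidt \cite{ZS22}
address both tasks with their procedures \textbf{Q-Ans} and \textbf{Q-Rew}. They
develop a top-variable resolution calculus, prove it complete, and analyse it
first on loosely guarded clauses and then on query clauses. Resolvents of query
clauses are separated and renamed during saturation, so the number of new symbols
has to be bounded as well. Rewriting is done by a three-stage unskolemisation.

Our proof needs none of these steps. It uses a model built from Skolem terms in
which a term $f(\ov s)$ is related to no other term of equal or smaller depth,
except its arguments and some fixed constants. Suppose a function-free clause is
false in this model, and let $x$ be a variable with a deepest value $f(\ov s)$.
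The literals containing $x$ then involve only $f(\ov s)$, $\ov s$ and those
constants, so the atom that caused $f(\ov s)$ to be created can serve as their
guard. We abbreviate these literals by a new predicate and continue with one
variable fewer. All the abbreviations can be written down in advance. What is left
to saturate is a set of guarded clauses with at most one compound term each.

The paper contributes the following, for finite $\Sigma$ and $D$ and finite unions
of \BCQ s.
\begin{itemize}[noitemsep]
\item A reduction to guarded clauses that treats all three fragments and the query
by one induction (Lemma~\ref{lem:model}). It uses no unravelling, tree
decomposition or notion of acyclic query.
\item A decision procedure whose only inference rules are binary ordered
resolution and factoring (Theorem~\ref{thm:ans}). It runs in doubly exponential
time and also decides the clausal class studied in \cite{ZS22}.
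\item A rewriting $\Sigma_q$ read off from the function-free clauses of the
saturation (Theorem~\ref{thm:rew}). Like that of \cite{ZS22} it contains auxiliary
predicates, but it needs no equality.
\end{itemize}
Thus we answer both questions of \cite{ZS22}, for the same inputs and in the same
resolution framework \cite{BG01}. The simplification comes from changing the
procedure: we do not prove that \textbf{Q-Ans} itself is correct (see
Remark~\ref{rem:qans}). The plan of reducing to guarded rules and then saturating
was used for Horn rules by Gottlob, Rudolph and \v{S}imkus \cite{GRS14}, and the
resolution refinement is essentially that of Ganzinger and de Nivelle
\cite{GdN99}.

\textbf{Section~\ref{sec:pre}} states the problems and
\textbf{Section~\ref{sec:trans}} puts them in clausal form.
\textbf{Section~\ref{sec:inf}} recalls ordered resolution, and
\textbf{Section~\ref{sec:og}} proves that it terminates on the clauses we need.
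\textbf{Section~\ref{sec:elim}} contains the reduction.
\textbf{Sections~\ref{sec:ans}} and \textbf{\ref{sec:rew}} derive the two
theorems. Related work and a discussion follow in
\textbf{Sections~\ref{sec:rel}} and~\textbf{\ref{sec:con}}.

\section{Basic notions, the fragments and the two querying problems}
\label{sec:pre}

\subsection*{Basic notions}
We fix a countably infinite set of constants. \emph{Function symbols} have
positive arity, and a term is \emph{compound} if it begins with one. Variables and
constants have \emph{depth} $0$, and a compound term is one deeper than its
deepest argument. A \emph{clause} is a finite multiset of literals, read as their
universally closed disjunction. An expression is \emph{flat} if it has no function
symbol and \emph{ground} if it has no variable. A \emph{constant instance} of a
clause replaces all its variables by constants. We also treat sequences $\ov s$ as
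sets. \emph{Fresh} symbols come from a reserve that theories, queries and datasets
do not use.

\subsection*{Guarded quantification fragments}
\begin{defi}
\label{def:frag}
The formulas of \GF, \LGF{} and \CGF{} are built from $\top$, $\bot$ and flat
atoms other than equations, by Boolean connectives and the quantifications
\[
\forall\ov z\,(\exists\ov x\,\mathbb G\to F)
\qquad\text{and}\qquad
\exists\ov z\,(\exists\ov x\,\mathbb G\land F).
\]
Here $\mathbb G$ is a conjunction of atoms, and each free variable of $F$ is free
in $\exists\ov x\,\mathbb G$. In addition:
\begin{enumerate}[noitemsep]
\item in \GF, $\ov x$ is empty and $\mathbb G$ is one atom;
\item in \LGF, $\ov x$ is empty, and each variable of $\ov z$ shares an atom of
$\mathbb G$ with each other variable of $\mathbb G$;
\item in \CGF, the same sharing condition holds, and each variable of $\ov x$ lies
in only one atom of $\mathbb G$.
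\end{enumerate}
\end{defi}
Of 1.--3.\ we use only this common consequence:
\begin{itemize}
\item[$(*)$] If $z\in\ov z$ and $y$ are free in $F$, possibly with $y=z$, then some
atom of $\mathbb G$ contains both.
\end{itemize}

\subsection*{The answering and rewriting problems}
A \BCQ{} is the existential closure of a conjunction of flat atoms other than
equations. Throughout, $\Sigma$ is a finite set of formulas of \GF, \LGF{} and
\CGF, with free variables read existentially, and $q$ is a finite disjunction
(\emph{union}) of \BCQ s. A \emph{dataset} $D$ is a finite set of ground flat atoms
other than equations. The questions of \cite{ZS22} are these.

\begin{ques}
\label{q:ans}
Can $\Sigma\cup D\models q$ be decided by a saturation-based procedure?
\end{ques}

\begin{ques}
\label{q:rew}
Can the saturation that this procedure computes from $\Sigma$ and $q$ alone be
translated into a first-order sentence $\Sigma_q$ without Skolem symbols, such that
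for every dataset $D$ we have $\Sigma\cup D\models q$ if and only if
$D\models\Sigma_q$?
\end{ques}
As in \cite{ZS22}, $D\models\Sigma_q$ denotes entailment, and $\Sigma_q$ may contain
fresh predicate symbols.

\section{From formulas to safe clauses and Skolem clauses}
\label{sec:trans}

We first separate existential quantification from everything else.

\begin{defi}
A flat clause is \emph{safe} if any two variables, not necessarily distinct, that
occur in a common literal also occur in a common negative literal. A \emph{Skolem
clause} for a function symbol $f$ has the form $\lnot P_f(\ov z)\lor B_f$, where
$\ov z$ is a sequence of distinct variables and $B_f$ is an atom with arguments
among $\ov z$ and $f(\ov z)$.
\end{defi}
Negated \BCQ s and flat loosely guarded clauses are safe, and the transitivity
clause is not. The translation below is the usual renaming of subformulas
\cite{NW01}.

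\begin{lem}
\label{lem:trans}
From $\Sigma$ and $q$ one can compute a finite set $N$, consisting of safe clauses
and one Skolem clause for each function symbol, such that for every dataset $D$ we
have $\Sigma\cup D\models q$ if and only if $N\cup D$ is unsatisfiable.
\end{lem}
\begin{proof}
Let $\Phi$ be the negation normal form of the existential closure of
$\bigwedge\Sigma\land\lnot q$, where $\forall\ov z(\exists\ov x\,\mathbb G\to F)$
is written as $\forall\ov z\,\ov x(\lnot\mathbb G\lor F)$. Then $\Phi$ is built from
literals, $\top$ and $\bot$ by $\land$, $\lor$, $\exists x$ and \emph{blocks}
$\forall\ov v(\lnot G_1\lor\dots\lor\lnot G_n\lor F_1)$. A negated \BCQ{} is a block
with $F_1=\bot$. By $(*)$, a variable of $\ov v$ that is free in $F_1$ shares some
$G_i$ with each free variable of $F_1$.

For each formula $F$ in this construction, let $[F]$ be an atom with a fresh
predicate symbol whose arguments are the free variables $\ov y$ of $F$. Let $N$
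consist of $[\Phi]$ and the following clauses.
\[
\begin{array}{ll}
\lnot[F]\lor F & \text{if $F$ is a literal,}\\
\lnot[F] & \text{if $F=\bot$,}\\
\lnot[F]\lor[F_1]\ \text{ and }\ \lnot[F]\lor[F_2] & \text{if $F=F_1\land F_2$,}\\
\lnot[F]\lor[F_1]\lor[F_2] & \text{if $F=F_1\lor F_2$,}\\
\lnot[F]\lor\lnot G_1\lor\dots\lor\lnot G_n\lor[F_1]\quad & \text{if $F$ is a block,}\\
\lnot[F]\lor[F_1]\{x\mapsto f(\ov y)\} & \text{if $F=\exists x F_1$, with $f$ fresh.}
\end{array}
\]
When $\ov y$ is empty, $f(\ov y)$ stands for a fresh \emph{Skolem constant}. A model
of $\Phi$ expands to a model of $N$: interpret $[F]$ as $F$ and let each $f$ choose
witnesses. Conversely, in a model of $N$ each $[F]$ implies $F$, by induction on
$F$, so $\Phi$ holds. This gives the equivalence.

The non-flat clauses come from the last line and are Skolem clauses. In the clause
for a block, two variables of $[F_1]$ either both occur in $\lnot[F]$, or one is in
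$\ov v$ and they share some $\lnot G_i$. In every other clause with variables,
$\lnot[F]$ contains them all. So the flat clauses are safe.
\end{proof}

\section{The inference system}
\label{sec:inf}

We use ordered resolution with selection. Let $\succ$ be a lexicographic path
ordering whose precedence is a well-order with function symbols above constants and
constants above predicate symbols. It is stable under substitution. Literals are
compared by their atoms first, and $\lnot A\succ A$. In a non-ground flat clause with
negative literals we \emph{select} one negative literal with as many variables as
possible. In other clauses nothing is selected. A literal $L$ of $C$ is
\emph{eligible} under $\sigma$ if it is selected, or if nothing is selected in $C$
and no literal of $C\sigma$ is greater than $L\sigma$.

\begin{mdframed}
\[
\textbf{Res:}\quad\frac{B\lor E_1\qquad\lnot A\lor E_2}{(E_1\lor E_2)\sigma}
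\qquad\qquad
\textbf{Factor:}\quad\frac{B\lor A\lor E}{(B\lor E)\sigma}
\]
Here $\sigma$ is a most general unifier (mgu) of $A$ and $B$, and the two displayed
literals are eligible under $\sigma$. In \textbf{Res} the premises are renamed apart
and $B\sigma$ does not occur in $E_1\sigma$.
\end{mdframed}

We always merge duplicate literals and identify clauses that differ by a renaming of
variables. A set is \emph{saturated} if every inference from it is redundant in it,
in the sense of \cite{BG01}. An inference whose conclusion belongs to the set is
redundant, and a redundant inference stays redundant when clauses are added. The
reader may simply take `redundant' to mean that the conclusion is present.

\begin{thm}[Bachmair and Ganzinger \cite{BG94,BG01}]
\label{thm:bg}
A saturated set of clauses, finite or infinite, is satisfiable if and only if it does
not contain the empty clause.
\end{thm}

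To \emph{saturate} a finite set is to add conclusions that have not been met before,
until there are none. Redundant clauses may be deleted on the way. If the process
stops, its result is saturated and equivalent to the input.

\section{Saturating one-term guarded clauses}
\label{sec:og}

In this section we prove termination for a subclass of the guarded clauses of
\cite{GdN99}, with constants allowed.

\begin{defi}
A \emph{guard} of a clause is a flat negative literal of it that contains all its
variables. A clause is \emph{one-term guarded} if
\begin{enumerate}[noitemsep]
\item it is ground or has a guard, and
\item at most one compound term occurs in it, possibly several times and counting
subterms, and this term contains all variables of the clause.
\end{enumerate}
\end{defi}

We need a standard fact about unification.

\begin{lem}
\label{lem:mgu}
If $\sigma$ is an mgu of atoms $A$ and $B$, then each compound subterm $r$ of
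$A\sigma$ equals $u\sigma$ for a compound subterm $u$ of $A$ or $B$.
\end{lem}
\begin{proof}
Otherwise every occurrence of $r$ in $A\sigma$ and $B\sigma$ lies within the value of
a variable. Replacing $r$ by a new variable throughout these values gives a unifier
$\sigma'$. But $A\sigma'$ has fewer symbols than $A\sigma$, so it is not an instance
of $A\sigma$, a contradiction.
\end{proof}

\begin{lem}
\label{lem:closed}
The conclusion of an inference from one-term guarded clauses is one-term guarded and
has no more variables than one of the premises. If some premise is ground and flat,
then all premises are flat and the conclusion is ground and flat.
\end{lem}
\begin{proof}
An eligible literal contains all variables and compound terms of its clause. This is
trivial for a ground flat clause, and in a non-ground flat clause the selected literal
is a guard. In a clause with a compound term $t$, every flat atom has its variables in
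$t$ and its other symbols below the top symbol of $t$. It is therefore smaller than $t$,
and hence smaller than an atom containing $t$, under any substitution.

Let $C_1$ and $C_2$ be the premises containing $B$ and $A$, respectively, with
$C_1=C_2$ for \textbf{Factor}.

Suppose $C_1$ is flat. Nothing is selected in it, so it is ground and $A\sigma=B$.
Hence $A$ is flat, so is $C_2$, and $\sigma$ maps all variables of $C_2$ to constants.
The conclusion is ground and flat.

Suppose $C_1$ has a compound term $t$. Then $t\sigma$ is an argument of
$B\sigma=A\sigma$, so neither premise is ground and flat. Every other argument is a
constant or a proper subterm of $t\sigma$, so $t\sigma$ is the unique deepest argument.
If $C_2$ has a compound term $s$, the same holds for $s\sigma$, and so
$s\sigma=t\sigma$. By Lemma~\ref{lem:mgu}, $t\sigma$ is the only compound subterm of
$B\sigma$. By the first paragraph, it is the only compound term in $C_1\sigma$ and
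$C_2\sigma$, and it contains all their variables. In particular, $\sigma$ maps the
variables of $C_1$, which are arguments of $t$, to variables or constants. So the
conclusion has no more variables than $C_1$. If it is not ground, then $C_1$ has a guard
$\lnot G$, and $\lnot G\sigma$ is a guard of the conclusion.
\end{proof}

Call a clause \emph{range-restricted} if it is flat and each of its variables occurs in
a negative literal. Safe clauses and flat one-term guarded clauses are
range-restricted.

\begin{thm}
\label{thm:term}
Saturation terminates on every finite set of one-term guarded clauses, and on every
finite set of range-restricted clauses.
\end{thm}
\begin{proof}
Over finitely many symbols there are finitely many clauses of depth at most one with a
bounded number of variables. Lemma~\ref{lem:closed} thus gives the first claim. A
non-ground range-restricted clause has a selected literal. So in the second case the
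premise containing $B$ is ground, and $\sigma$ maps the variables of $A$ to constants.
The conclusion is again range-restricted and has no more variables than the premise
containing $A$.
\end{proof}

\section{Handling safe clauses}
\label{sec:elim}

Let $N$ be as in Lemma~\ref{lem:trans}, and let $K$ be the finite set of constants in
$N$. We show that the instances of safe clauses that involve compound terms can be
replaced by one-term guarded clauses.

\subsection*{Variable elimination}
\begin{mdframed}[linewidth=2pt]
\textbf{Elim:} Let $x$ be a variable of a safe clause $C$. Write $C=C_x\lor C'$, where
$C_x$ consists of the literals containing $x$, and let $\ov y$ be the other variables of
$C_x$. With a fresh predicate symbol $P_{C,x}$, put
\[
\Def(C,x)=C_x\lor P_{C,x}(\ov y),
\qquad
\Rem(C,x)=\lnot P_{C,x}(\ov y)\lor C'.
\]
\end{mdframed}
The \emph{remainder} $\Rem(C,x)$ has one variable fewer than $C$. It is safe: two
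variables in a literal of $C'$ share a negative literal of $C$, and if that literal is
in $C_x$, they now share $\lnot P_{C,x}(\ov y)$.

\begin{defi}
\label{def:sets}
Let $N_r$ be the least set that contains the safe clauses of $N$ and, with a clause $C$,
contains $\Rem(C,x)$ for each variable $x$ of $C$. Let $N_g$ consist of the Skolem
clauses $\lnot P_f(\ov z)\lor B_f$ of $N$ and, for each of them, all clauses
\begin{equation}
\label{eq:inst}
\lnot P_f(\ov z)\lor\Def(C,x)\sigma,
\end{equation}
where $x$ is a variable of $C\in N_r$, $x\sigma=f(\ov z)$, and $\sigma$ maps $\ov y$
into $\{f(\ov z)\}\cup\ov z\cup K$.
\end{defi}
Both sets are finite. The clauses of $N_r$ are safe. Those of $N_g$ are one-term
guarded, with guard $\lnot P_f(\ov z)$.

For example, take the Skolem clause $\lnot P_f(z)\lor A(z,f(z))$ and the negated cyclic
query
\[
\lnot A(x_1,x_2)\lor\lnot A(x_3,x_2)\lor\lnot A(x_3,x_4)\lor\lnot A(x_1,x_4).
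\]
Eliminating $x_2$ and then $x_4$ leaves $\lnot P_1(x_1,x_3)\lor\lnot P_2(x_1,x_3)$.
Among the clauses \eqref{eq:inst} are
$\lnot P_f(z)\lor\lnot A(z,f(z))\lor P_i(z,z)$ for $i=1,2$. Resolving them with the
Skolem clause gives $\lnot P_f(z)\lor P_i(z,z)$. These flat clauses contradict the
remainder as soon as $P_f$ holds of a constant.

\subsection*{Correctness of the reduction}
\begin{lem}
\label{lem:model}
Let $D$ be a dataset.
\begin{enumerate}[noitemsep,label=\roman*)]
\item If $N\cup D$ is satisfiable, then so is $N_r\cup N_g\cup D$.
\item If $N_g\cup D$ and the constant instances of $N_r$ have a common model, then
$N\cup D$ is satisfiable.
\end{enumerate}
\end{lem}
\begin{proof}
i): Interpret $P_{C,x}(\ov y)$ as $\exists x\,\lnot C_x$, in the order in which these
symbols were introduced. Then $\Def(C,x)$ holds, and $\Rem(C,x)$ holds because $C$ does.

ii): By Herbrand's theorem there is a common Herbrand model $M$. Call two ground terms
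\emph{adjacent} if they are equal, or both are constants, or one is in $K$, or one is an
argument of the other. Call a ground atom \emph{local} if its arguments are pairwise
adjacent. Let $U$ be the least set of terms that contains all constants, and contains
$f(\ov s)$ whenever $\ov s\subseteq U$ and $P_f(\ov s)$ is local and true in $M$. For
$t=f(\ov s)\in U$ put $V_t=\{t\}\cup\ov s\cup K$. By these definitions,
\begin{enumerate}[noitemsep,label=(\alph*)]
\item the terms of $V_t$ are pairwise adjacent, and
\item every term adjacent to $t$ and no deeper than $t$ is in $V_t$.
\end{enumerate}
Define a structure $I$ with domain $U$. Constants denote themselves. The symbol $f$ maps
$\ov s$ to $f(\ov s)$ if this term is in $U$, and to an arbitrary element otherwise. An
atom over $U$ is true in $I$ if and only if it is local and true in $M$. Thus $I$ and $M$
agree on local atoms over $U$. We show that $I$ is a model of $N\cup D$.

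The atoms of $D$ are local, so they hold in $I$. If $P_f(\ov s)$ holds in $I$, then
$t=f(\ov s)$ is in $U$, and $B_f\{\ov z\mapsto\ov s\}$ is true in $M$ and local by (a).
So the Skolem clauses hold in $I$.

It remains to show that $N_r$, which includes the safe clauses of $N$, holds in $I$.
Otherwise choose $C\in N_r$ with fewest variables such that $C\theta$ is false in $I$ for
some $\theta$ with values in $U$. The atoms of the negative literals of $C\theta$ are true
in $I$, and hence local. As $C$ is safe,
\begin{enumerate}[label=(\alph*),start=3]
\item variables in a common literal of $C$ have adjacent values under $\theta$.
\end{enumerate}
A constant instance of $C$ is true in $M$ and has only local atoms, so it is true in $I$.
Therefore some variable of $C$ has a compound value. Let $x$ be one with a deepest value
$t=f(\ov s)$, and let $C_x$, $C'$ and $\ov y$ be as in \textbf{Elim}. By (c) and (b),
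$\ov y\theta\subseteq V_t$. So
\[
\lnot P_f(\ov s)\lor C_x\theta\lor P_{C,x}(\ov y\theta)
\]
is an instance of a clause \eqref{eq:inst} and is true in $M$. All its arguments lie in
$V_t$, so by (a) it is true in $I$. In $I$, the atom $P_f(\ov s)$ is true because $t\in U$,
and $C_x\theta$ is false. Hence $P_{C,x}(\ov y\theta)$ is true. Since $C'\theta$ is false,
$\Rem(C,x)\theta$ is false in $I$. This contradicts the choice of $C$.
\end{proof}

\section{Answering \textsf{BCQ}s}
\label{sec:ans}

We can now state the procedure. Only its last step reads the data.

\begin{mdframed}[linewidth=2pt]
\textbf{Elim-Ans}, on input $\Sigma$, $q$ and $D$:
\begin{enumerate}[noitemsep]
\item Compute $N$ by Lemma~\ref{lem:trans}, and $N_r$ and $N_g$ by
Definition~\ref{def:sets}.
\item Saturate $N_g$, obtaining $S$. Let $R$ consist of $N_r$ and the flat clauses of $S$.
\item Saturate $R\cup D$. Answer `Yes' if the result contains the empty clause, and `No'
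otherwise.
\end{enumerate}
\end{mdframed}

\begin{lem}
\label{lem:flat}
For every dataset $D$, $\Sigma\cup D\models q$ if and only if $R\cup D$ is unsatisfiable.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:trans} it suffices to show that $N\cup D$ and $R\cup D$ are
equisatisfiable. If $N\cup D$ is satisfiable, then so is $N_r\cup S\cup D$, by
Lemma~\ref{lem:model}\,i) and the equivalence of $S$ and $N_g$. This set includes
$R\cup D$.

Conversely, let $H$ be a model of $R\cup D$ that interprets all our symbols, and let $T$ be
the set of all ground flat clauses true in $H$. By Lemma~\ref{lem:closed}, all clauses of
$S\cup T$ are one-term guarded. This set is saturated. Indeed, an inference with all
premises in $S$ is already redundant in $S$. An inference with a premise in $T$ has only
flat premises, by Lemma~\ref{lem:closed}, and these are true in $H$. Its conclusion is
ground, flat and true in $H$, so it is in $T$.

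The empty clause is flat and false in $H$, so it is not in $S\cup T$. By
Theorem~\ref{thm:bg}, $S\cup T$ has a model. As $S$ implies $N_g$, and $T$ contains $D$ and
the constant instances of $N_r$, Lemma~\ref{lem:model}\,ii) shows that $N\cup D$ is
satisfiable.
\end{proof}

This settles Question~\ref{q:ans}.

\begin{thm}
\label{thm:ans}
\textbf{Elim-Ans} decides $\Sigma\cup D\models q$ for finite sets $\Sigma$ of
equality-free formulas of \GF, \LGF{} and \CGF, datasets $D$ and unions $q$ of \BCQ s.
\end{thm}
\begin{proof}
The clauses of $N_g$ are one-term guarded and those of $R\cup D$ are range-restricted, so
both saturations terminate by Theorem~\ref{thm:term}. The answer is correct by
Theorem~\ref{thm:bg} and Lemma~\ref{lem:flat}.
\end{proof}

\begin{rem}
Let $n$ be the size of the input. With equal subformulas shared, $N$ has $O(n)$ clauses,
each with at most $n$ variables. So $N_r$ and $N_g$ have $2^{O(n\log n)}$ clauses and
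predicate symbols, and all arities are at most $n$. There are $O(n)$ constants and function
symbols in use. A derived clause has at most $n$ variables and at most one compound term,
which leaves $2^{2^{O(n\log n)}}$ possible clauses. Without optional redundancy tests,
saturation takes time polynomial in this number. This meets the \textsc{2ExpTime} bound of
\cite{BGO14,BtCS15}.
\end{rem}

The termination theorem of \cite{ZS22} is stated for the class \textsf{LGQ} of flat
negative clauses and \emph{loosely guarded clauses}. In a loosely guarded clause, all
compound terms have the same sequence $\ov u$ of arguments, which consists of variables and
constants and includes all variables of the clause. Further, the clause has flat negative
literals $\lnot G_1,\dots,\lnot G_l$, with $l\geq0$, such that any two of its variables,
not necessarily distinct, share some $G_i$. This class is covered too.

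\begin{col}
Satisfiability of finite sets of equality-free \textsf{LGQ} clauses is decidable by
reduction to \textbf{Elim-Ans}.
\end{col}
\begin{proof}
For each arity $k$, let $f_1,\dots,f_m$ be the function symbols of that arity. Add the
guarded sentence
$\forall\ov z(W_k(\ov z)\to\exists y_1\dots y_m\,J_k(\ov z,\ov y))$, with $W_k$ and $J_k$
fresh. Replace each clause $C$ with compound terms of arity $k$ by
\[
\lnot G_1\lor\dots\lor\lnot G_l\lor W_k(\ov u)
\qquad\text{and}\qquad
\lnot J_k(\ov u,\ov y)\lor C^\circ,
\]
where $C^\circ$ has the new variable $y_i$ in place of $f_i(\ov u)$. A model of the old set
gives one of the new set, with $W_k$ always true and $J_k$ the joint graph of the $f_i$.
Conversely, let the $f_i$ choose the witnesses $\ov y$ wherever $W_k$ holds; the two new
clauses then imply $C$. The new set consists of \LGF{} sentences and negated \BCQ s, so
Theorem~\ref{thm:ans} applies.
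\end{proof}

\section{Rewriting \textsf{BCQ}s from the saturation}
\label{sec:rew}

The only Skolem symbols in $R$ are the Skolem constants $\ov a$. Let $F_R(\ov v)$ be the
conjunction of the universal closures of the clauses of $R$, with new variables $\ov v$ in
place of $\ov a$. The next theorem settles Question~\ref{q:rew}.

\begin{thm}
\label{thm:rew}
Let $\Sigma$ be a finite set of equality-free formulas of \GF, \LGF{} and \CGF, let $q$ be
a union of \BCQ s, and let $R$ be computed by Steps 1--2 of \textbf{Elim-Ans}. Then
$\Sigma_q=\lnot\exists\ov v\,F_R(\ov v)$ is a sentence without Skolem symbols or equality,
possibly with fresh predicate symbols, and for every dataset $D$ we have
$\Sigma\cup D\models q$ if and only if $D\models\Sigma_q$.
\end{thm}
\begin{proof}
$D\models\Sigma_q$ means that $D\cup\{\exists\ov v\,F_R(\ov v)\}$ is unsatisfiable. The
constants $\ov a$ do not occur in $D$, so this holds if and only if $R\cup D$ is
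unsatisfiable. Now apply Lemma~\ref{lem:flat}.
\end{proof}

\begin{rem}
With equality one can also translate the non-flat clauses of $S$, as is done in
\cite{ZS22}. Each contains just one function symbol. Let $C_1,\dots,C_m$ be those containing
$f$, where $C_i$ has variables $\ov x_i$ and compound term $f(\ov u_i)$. Let $C_i^\circ$ have
a new variable $y$ in place of this term. Some interpretation of $f$ satisfies all $C_i$ if
and only if
\[
\forall\ov z\,\exists y\,\bigwedge_{i}\forall\ov x_i\,(\ov z\approx\ov u_i\to C_i^\circ).
\]
These sentences, with $\ov v$ in place of $\ov a$, may be added to $F_R$. By the proof of
Lemma~\ref{lem:flat}, $N_r\cup S\cup D$ and $R\cup D$ are equisatisfiable, so the equivalence
in Theorem~\ref{thm:rew} is unaffected.
\end{rem}

\section{Related work}
\label{sec:rel}

\subsection*{Resolution for guarded fragments}
The ordering and the selection of guards come from \cite{GdN99}, and Lemma~\ref{lem:closed}
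adapts the closure argument given there. Skolemising one variable at a time leaves one
compound term per clause, which keeps that argument short. For loose guards,
\cite{dNdR03,GdN99} resolve several literals at once, chosen by the variables that
unification makes deepest. This became the top-variable technique of
\cite{ZS20a,ZS20b,ZS22}, which Zheng's thesis \cite{Z} extends to guarded negation. Our
choice of $x$ in Lemma~\ref{lem:model} is the same idea. We use it in the model construction
only, so the calculus need not change. The \textbf{Elim} step is a form of the separation
rule of \cite{SH00}, and it is the step of bucket elimination \cite{D99}.

\begin{rem}
\label{rem:qans}
There is a further reason to fix all names before saturation. In \cite[Section 7]{ZS22} the
signature is kept finite by reusing the name of a clause that has been named before. However,
a newly named clause may contain earlier names. Consider the \textsf{LGQ} clauses
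\begin{align*}
Q&=\lnot A(x_1,x_2)\lor\lnot B(x_2,x_3)\lor\lnot B(x_3,x_4)\lor\lnot B(x_4,x_1),\\
C_1&=\lnot G(x)\lor G(f(x)),\qquad C_2=\lnot G(x)\lor A(x,x)\lor B(f(x),f(x)),
\end{align*}
together with $E_0$ and $\lnot P_0(x)$, where $E_i=\lnot G(x)\lor A(x,x)\lor P_i(x)$. Let $A$
be above all $P_i$ in the precedence. From $E_i$ and $C_1$ one derives
$\lnot G(x)\lor A(f(x),f(x))\lor P_i(f(x))$. Top-variable resolution of $Q$ with this clause
and three copies of $C_2$ gives $\lnot G(x)\lor A(x,x)\lor P_i(f(x))$. The renaming rule
\textbf{T-Trans} adds a new literal $P_{i+1}(x)$ to it and produces $\lnot P_{i+1}(x)$.
Resolution with $\lnot P_i(x)$ then gives $E_{i+1}$. So infinitely many names arise if every
resolvent of $Q$ is renamed, as in the \textbf{Q-IC} procedure of \cite[Section 6]{ZS22}, and
only tautologies, variants and duplicate literals are deleted. Stronger simplification removes
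this example, and we make no claim about other readings of \textbf{Q-Ans}.
\end{rem}

\subsection*{Query answering}
Decidability and the complexity bound are not new. B\'ar\'any, Gottlob and Otto \cite{BGO14}
replace the query by a disjunction of acyclic queries, justify this by unravelling, and then
call the satisfiability procedure for \GF{} of \cite{G99a}. The other two fragments are
covered by clique-guarded negation \cite{BtCS15}. These works also treat equality and finite
models, which we do not. In our proof Lemma~\ref{lem:model} does the work of unravelling, of
decomposing the query and of handling cliques, and no decidability result is assumed.

The closest reduction is that of \cite{GRS14}. It splits the bodies of frontier-guarded
existential rules with fresh predicates, adds guards, applies the remaining unguarded rules
to constants only, and saturates to obtain Datalog. We follow this plan in a setting with
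disjunction and clique-guards. What we add is the safe clause as an invariant of elimination,
together with the use of the Skolem premise $P_f(\ov z)$ as the guard. These reduce the
correctness proof to one induction on the number of variables. Removing a query variable that
is mapped to a deepest element is also familiar from query rewriting for Horn description
logics \cite{EOSTX12}.

\subsection*{Query rewriting}
Saturating a theory and then discarding the clauses with function symbols is the method of
Hustadt, Motik and Sattler \cite{HMS07} for description logics. Saturation-based rewritings
for guarded existential rules and their disjunctive version, with quantifier-free queries, are
given in \cite{K19,BBGKM22}. Our set $R$ can be read as a disjunctive Datalog program with
constraints. That such programs exist for unions of conjunctive queries over \GF{} and the
guarded negation fragment was shown in \cite{BtCLW14}.

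\section{Conclusion and discussion}
\label{sec:con}

For the equality-free guarded quantification fragments, unions of \BCQ s can be answered and
rewritten by ordinary ordered resolution after one preprocessing step. A prover therefore needs
only the ordering and selection function of Section~\ref{sec:inf}, and it may keep its usual
redundancy elimination.

The short proof has a cost. All elimination orders and all instances \eqref{eq:inst} are
generated at the start, and their number is exponential in the number of variables of a clause
even on easy inputs. By contrast, \cite{ZS22} separates clauses on demand. We have not
implemented the procedure and make no claim about its speed in practice. It would be useful to
generate these clauses lazily from the fixed stock of names $P_{C,x}$. We also leave open
whether the argument extends to equality, where distinct Skolem terms may denote the same
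element.

\begin{thebibliography}{99}
\small

\bibitem{ANvB98} H. Andr\'eka, I. N\'emeti, J. van Benthem: Modal languages and bounded
fragments of predicate logic. J. Philos. Logic 27 (1998).

\bibitem{BG94} L. Bachmair, H. Ganzinger: Rewrite-based equational theorem proving with
selection and simplification. J. Logic Comput. 4 (1994).

\bibitem{BG01} L. Bachmair, H. Ganzinger: Resolution theorem proving. In: Handbook of
Automated Reasoning. Elsevier and MIT Press (2001).

\bibitem{BtCS15} V. B\'ar\'any, B. ten Cate, L. Segoufin: Guarded negation. J. ACM 62 (2015).

\bibitem{BGO14} V. B\'ar\'any, G. Gottlob, M. Otto: Querying the guarded fragment. Log. Methods
Comput. Sci. 10 (2014). arXiv:1309.5822.

\bibitem{BBGKM22} M. Benedikt, M. Buron, S. Germano, K. Kappelmann, B. Motik: Rewriting the
infinite chase. Proc. VLDB Endow. 15, 3045--3057 (2022).

\bibitem{vB97} J. van Benthem: Dynamic bits and pieces. ILLC research report, University of
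Amsterdam (1997).

\bibitem{BtCLW14} M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter: Ontology-based data access: a
study through disjunctive Datalog, CSP, and MMSNP. ACM Trans. Database Syst. 39 (2014).
arXiv:1301.6479.

\bibitem{D99} R. Dechter: Bucket elimination: a unifying framework for reasoning. Artif.
Intell. 113 (1999).

\bibitem{EOSTX12} T. Eiter, M. Ortiz, M. \v{S}imkus, T.-K. Tran, G. Xiao: Query rewriting for
Horn-$\mathcal{SHIQ}$ plus rules. In: Proc. AAAI (2012).

\bibitem{GdN99} H. Ganzinger, H. de Nivelle: A superposition decision procedure for the guarded
fragment with equality. In: Proc. LICS (1999).

\bibitem{GRS14} G. Gottlob, S. Rudolph, M. \v{S}imkus: Expressiveness of guarded existential
rule languages. In: Proc. PODS, 27--38 (2014).

\bibitem{G99b} E. Gr\"adel: Decision procedures for guarded logics. In: Proc. CADE (1999).

\bibitem{G99a} E. Gr\"adel: On the restraining power of guards. J. Symb. Logic 64 (1999).

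\bibitem{HMS07} U. Hustadt, B. Motik, U. Sattler: Reasoning in description logics by a reduction
to disjunctive Datalog. J. Autom. Reason. 39 (2007).

\bibitem{K19} K. Kappelmann: Decision procedures for guarded logics. MSc thesis, University of
Oxford. arXiv:1911.03679 (2019).

\bibitem{dNdR03} H. de Nivelle, M. de Rijke: Deciding the guarded fragments by resolution.
J. Symb. Comput. 35 (2003).

\bibitem{NW01} A. Nonnengart, C. Weidenbach: Computing small clause normal forms. In: Handbook
of Automated Reasoning. Elsevier and MIT Press (2001).

\bibitem{SH00} R. A. Schmidt, U. Hustadt: A resolution decision procedure for fluted logic. In:
Proc. CADE (2000).

\bibitem{Z} S. Zheng: Saturation-based query answering and rewriting procedures for guarded
first-order fragments. PhD thesis, University of Manchester.

\bibitem{ZS20a} S. Zheng, R. A. Schmidt: Deciding the loosely guarded fragment and querying its
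Horn fragment using resolution. In: Proc. AAAI, 3080--3087 (2020).

\bibitem{ZS20b} S. Zheng, R. A. Schmidt: Querying guarded fragments via resolution.
arXiv:2002.02228 (2020).

\bibitem{ZS22} S. Zheng, R. A. Schmidt: Saturation-based Boolean conjunctive query answering and
rewriting for the guarded quantification fragments. arXiv:2208.05365 (2022).

\end{thebibliography}
\end{document}
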